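# Minimax CVaR Execution When Only the Price Variance Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader sells a position in one asset over an infinite horizon, under linear temporary impact, and minimizes the conditional value-at-risk (CVaR) of the shortfall at tail level $q$. For Brownian prices, Min, Moallemi and Maglaras found that the gain of adaptive over static trading vanishes as $q\to0$ and diverges as $q\to1$. We ask how much of this gain remains in the worst case when the price is only known to be a martingale with a given variance.

If the conditional variance rate is a known constant and jumps are allowed, the pattern reverses. The worst-case gain is strictly decreasing in $q$, from $2^{1/3}-1\approx26\%$ under extreme risk aversion to zero under risk neutrality. If only a constant unconditional variance rate is known, the gain is zero for every $q$. The static exponential schedule is then minimax, even against continuous prices.

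In the first case, the Emden–Fowler equation of the Brownian problem becomes nonlocal. We solve it by an envelope of bitangent parabolas, which reduces it to the isothermal sphere equation in dimension eight. This gives the exact value, an admissible minimax policy and, for all but one value of $q$, an exact least favorable price process.

## 1. Introduction

In the model of Almgren and Chriss (2000), a seller balances market impact against price risk. The optimal static schedule uses only one feature of the martingale price, its variance. Adaptive policies can do better by accelerating after favorable price moves (Lorenz and Almgren, 2011), but they are derived from a fully specified price law.

Min, Moallemi and Maglaras (2022), henceforth MMM, quantify this improvement for a CVaR objective and Brownian prices. They obtain the value in closed form from the Emden–Fowler equation $\varphi^2\varphi''=-q$. They report a gain of 5–15% at moderate risk aversion, and an unbounded gain near risk neutrality, which they regard as the most relevant regime. It is natural to ask whether this gain comes from observing the price or from knowing that it is Brownian.

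Robust execution has been studied for other objectives. Schied (2013) finds a policy that is optimal for every square-integrable martingale price, under a time-averaged exposure criterion. Schied, Schöneborn and Tehranchi (2010) show that deterministic schedules are optimal for exponential utility and Lévy prices. Wang and Wang (2023) penalize model deviations by relative entropy.

A second line of work computes worst-case risk from two moments. In one period the answer is the mean plus a multiple of the standard deviation, for CVaR (Chen, He and Zhang, 2011) and for law-invariant coherent risk measures (Li, 2018). Van Parys et al. (2016) use second-moment information in CVaR-constrained linear control. These results do not determine the worst-case CVaR of the total cost of an adaptive liquidation.

**This paper.** By Lévy's theorem, a martingale is Brownian when it has both continuous paths and a constant conditional variance rate. We relax each assumption in turn and solve the two resulting minimax problems.

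**Practical contributions.** First, suppose that jumps are allowed and the conditional variance rate is a known constant. We find one feedback policy that attains the minimax value (Theorem 1). It only sells, and it is aggressive in the money, so these features of the Brownian solution survive.

Second, the comparison with static trading reverses (Theorem 2). The worst-case gain is positive, below $2^{1/3}-1$, and largest for the most risk-averse traders.

Third, if volatility is random and only its constant mean square is known, adaptivity has no worst-case value (Theorem 3). This holds for CVaR and for a broad class of law-invariant coherent risk measures.

**Mathematical contributions.** We take from MMM the game against an adversary who controls a quantile martingale, and the separation of variables. Our adversary also chooses the jumps of the price. Equations that mix derivatives and differences are known to arise when the jumps of a normal martingale are controlled (Buckdahn, Ma and Rainer, 2008), and quadratic majorants are classical in moment problems (Scarf, 1958). The new step is an exact solution of the equation that arises here. We verify it directly, without a dynamic programming principle.

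**Organization of paper.** §2 states the problem and §3 describes the adversary. §4 gives the solution with jumps. §5 compares it with static schedules and treats random volatility. §6 gives numerical values. Proofs are in the appendix.

## 2. Problem

### 2.1. Model

A *price model* is a càdlàg square-integrable martingale $M$ with $M_0=0$, on a filtered probability space satisfying the usual conditions. The price change is $\sigma M$. We consider two classes:

$$
\mathcal N=\{M:\ \mathbb E[(M_t-M_s)^2\mid\mathcal F_s]=t-s\ \text{ for } s\le t\},\qquad
\mathcal U=\{M:\ \mathbb E M_t^2=t\ \text{ for all } t\}.
$$

Members of $\mathcal N$ are called *normal martingales*. They include all centered Lévy processes with unit variance, and the only continuous one is Brownian motion.

Fix $x,\sigma,\eta>0$. A progressively measurable selling rate $\pi$ gives the position and cost

$$
X_t=x-\int_0^t\pi_s\,ds,\qquad C_t=\int_0^t\frac\eta2\pi_s^2\,ds-\sigma\int_0^tX_s\,dM_s .
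$$

It is *admissible* in the model $M$ if

$$
\mathbb E\Big(\int_0^\infty\pi_t^2\,dt\Big)^2<\infty,\qquad \mathbb E\int_0^\infty X_t^2\,(dt+d\langle M\rangle_t)<\infty. \tag{1}
$$

For Brownian $M$ these are the integrability conditions of MMM. Their additional bound on the position is not needed here, and our minimax policies satisfy it.

### 2.2. Worst-Case CVaR Objective

Following MMM, for $q\in(0,1)$ we use the scaled measure

$$
\operatorname{S-CVaR}_q[C]=q\operatorname{CVaR}_q[C]=\sup\{\mathbb E[CQ]:\ 0\le Q\le1,\ \mathbb EQ=q\}.
$$

A *rule* is a progressively measurable function of the observed price path, so it cannot depend on the model. For $\mathcal M\in\{\mathcal N,\mathcal U\}$, define

$$
V^{\mathcal M}(x,q)=\inf_{\pi}\ \sup_{M\in\mathcal M}\ \operatorname{S-CVaR}_q[C_\infty],
$$

where $\pi$ ranges over rules admissible in every $M\in\mathcal M$. Our lower bounds also apply to a trader who knows the model and observes its whole filtration.

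## 3. The Adversary's Problem

### 3.1. A Martingale Lower Bound

The adversary weights scenarios by the limit of a martingale $Q$ that rises when the price falls. Any such martingale bounds the cost of all policies at once.

**Proposition 1 (Lower bound).** *Let $Q\ge0$ be a bounded martingale. Suppose that $A=-\sigma\langle Q,M\rangle$ is continuous and nondecreasing, with $\mathbb EA_\infty<\infty$. Put $\Lambda_t=\mathbb E[A_\infty-A_t\mid\mathcal F_t]$. Then, with $0/0=0$, every admissible policy satisfies*

$$
\mathbb E[C_\infty Q_\infty]\ \ge\ x\,\mathbb E\Lambda_0-\mathbb E\int_0^\infty\frac{\Lambda_t^2}{2\eta Q_t}\,dt .
$$

The adversary can also build the price from $Q$. Suppose $\langle Q\rangle_t=\int_0^t\gamma_s^2ds$ with $\gamma$ predictable. Adjoin an independent Brownian motion $W$ and set

$$
M_t=-\int_0^t\gamma_s^{-1}\mathbf 1_{\{\gamma_s\ne0\}}\,dQ_s+\int_0^t\mathbf 1_{\{\gamma_s=0\}}\,dW_s . \tag{2}
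$$

Then $M\in\mathcal N$ and $A_t=\sigma\int_0^t\gamma_s\,ds$.

### 3.2. Two-Branch Quantile Processes

Let $T$ be a continuous decreasing involution of $[0,1]$, and put $\delta(y)=T(y)-y$. Start $\widetilde Q$ at a point $q\in(0,1)$ with $\delta(q)\ne0$. From state $y$, it moves with velocity $-1/\delta(y)$ and jumps to $T(y)$ at rate $1/\delta(y)^2$. It stops at the first time $\Theta$ at which it reaches $\{0,1\}$.

**Lemma 1.** *The process $\widetilde Q$ is a martingale with $\langle\widetilde Q\rangle_\theta=\theta\wedge\Theta$. Almost surely, $\Theta$ is finite, there are finitely many jumps, and the boundary is reached continuously.*

For $T(y)=1-y$, this is a shifted and stopped parabolic martingale (Émery, 1989).

### 3.3. A Nonlocal HJB Equation

This subsection is motivation only. If the adversary chooses a variance rate $\gamma^2$ and a jump target $y$, the value should satisfy

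$$
\min_\pi\Big\{\frac\eta2q\pi^2-V_x\pi\Big\}+\sup_{\gamma,\ y\ne q}\Big\{\sigma x\gamma+\gamma^2\,\frac{V(x,y)-V(x,q)-V_q(x,q)(y-q)}{(y-q)^2}\Big\}=0 .
$$

Put $K=(3/4)^{2/3}\sigma^{2/3}\eta^{1/3}$. The substitution $V=Kx^{4/3}\psi(q)$ gives

$$
\psi(q)^2\sup_{y\in[0,1]\setminus\{q\}}\frac{2\,[\psi(y)-\psi(q)-\psi'(q)(y-q)]}{(y-q)^2}=-q,\qquad\psi(0)=\psi(1)=0. \tag{3}
$$

Replacing the supremum by the limit $y\to q$ recovers the equation of MMM.

## 4. Optimal Solution

### 4.1. Minimal Worst-Case CVaR Cost

Let $G$ be the smooth positive solution on $[0,\infty)$ of

$$
zG''+4G'=6+zG'^2/G,\qquad G(0)=1. \tag{4}
$$

Equivalently, $w(r)=\log G(r^2/24)$ solves

$$
w''+\frac7r\,w'=e^{-w},\qquad w(0)=w'(0)=0 .
$$

This is the isothermal sphere equation (Chandrasekhar, 1939), in dimension eight.

Appendix B shows that $z/G(z)$ increases from $0$ to $1/4$ on an interval $[0,z_*]$. For $a\in[0,1]$, let $z\in[0,z_*]$ solve $z/G(z)=a(1-a)$, and define

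$$
q(a)=a^2G(z),\qquad \psi(q(a))=aG(z)\Big(\frac{a(1-a)G'(z)}2\Big)^{1/3},\qquad T(q(a))=q(1-a). \tag{5}
$$

The fixed point of $T$ is $q_*=z_*\approx0.413$. We also write

$$
R(q)=\frac{3q^2(1-q)}{2\psi(q)^3},\qquad B(q)=1-\frac{q\psi'(q)}{\psi(q)} .
$$

**Proposition 2 (Properties of $\psi$).**

1. *The map $a\mapsto q(a)$ is an increasing homeomorphism of $[0,1]$. The function $\psi$ is continuous, zero at the endpoints, and smooth and positive in between.*
2. *For $q\in(0,1)$ and $y\in[0,1]$,*
$$
\psi(y)\le\psi(q)+\psi'(q)(y-q)-\frac{q}{2\psi(q)^2}(y-q)^2,
$$
*with equality at $y=T(q)$. In particular, $\psi$ solves (3).*
3. *$R(0+)=2$ and $R(1-)=1$. At both endpoints, $(1-q)B(q)\to1/3$.*
4. *$R$ is strictly decreasing.*

Part 2 gives $\psi''<0$, and hence $B>0$. Part 3 gives $\psi'(0+)=\infty$ and $\psi'(1-)=-\infty$. The candidate value is

$$
V^\star(x,q)=Kx^{4/3}\psi(q).
$$

### 4.2. Minimax Adaptive Liquidation Strategy

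We use the running cost as a state variable, as in Bäuerle and Ott (2011). For $x>0$ and $c\in\mathbb R$, let $Y(x,c)\in(0,1)$ be the unique solution of $V^\star_q(x,Y)=-c$. It is smooth, and increasing in $c$. Define

$$
f(x,q)=\frac{V^\star_x(x,q)}{\eta q}=\frac{4K}{3\eta}\,x^{1/3}\frac{\psi(q)}q,\qquad F(x,c)=f(x,Y(x,c)).
$$

With $c_0=-V^\star_q(x,q)$, the rule $\pi^\star$ sells at rate

$$
\pi^\star_t=F(X_t,\,c_0+C_t)
$$

while $X_t>0$, and stops if the position reaches zero.

**Theorem 1 (Minimax value and policy).** *For every $x>0$ and $q\in(0,1)$, we have $V^{\mathcal N}(x,q)=V^\star(x,q)$. More precisely:*

*(a) The rule $\pi^\star$ is well defined. In every $M\in\mathcal N$ it is admissible and satisfies $\operatorname{S-CVaR}_q[C_\infty]\le V^\star(x,q)$.*

*(b) If $q\ne q_*$, there is a model $M^\star\in\mathcal N$ in which every admissible policy satisfies $\operatorname{S-CVaR}_q[C_\infty]\ge V^\star(x,q)$. If $q=q_*$, there are models in which this holds up to an arbitrarily small error.*

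The least favorable price comes from a time change of the process in §3.2, with $T$ given by (5). Until the quantile process is absorbed, the price makes finitely many jumps of alternating sign and drifts between them.

**Aggressiveness in the money.** Since $\psi(q)/q$ is strictly decreasing, $F$ is strictly decreasing in $c$. The rule therefore sells faster after gains. Proposition 2(3) and the identity $V^\star_q=(1-B)V^\star/q$ give, for fixed $x$,

$$
F(x,c)\sim\frac{2|c|}{\eta x}\quad(c\to-\infty),\qquad F(x,c)\sim\frac{\sigma x}{\sqrt{2\eta c}}\quad(c\to\infty).
$$

The first expression is the constant (VWAP) rate whose impact cost equals the surplus $|c|$. The second is proportional to the position, as in an exponential schedule.

## 5. Cost Analysis: Adaptive vs. Deterministic Strategy

### 5.1. Known Conditional Variance

For $\kappa>0$, put

$$
\tau_\kappa=\Big(\frac{\eta x}{\sqrt2\,\sigma\kappa}\Big)^{2/3},\qquad \mathsf S(\kappa)=\frac{3}{2^{5/3}}(\kappa\sigma)^{2/3}\eta^{1/3}x^{4/3}.
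$$

Let $V^{\rm det}$ be the minimax value over $\mathcal N$ when only deterministic schedules are allowed. As in MMM, we measure the gain from adaptivity by $\Upsilon=V^{\rm det}/V^{\mathcal N}-1$.

**Theorem 2 (Reversal of the gain).** *Let $\kappa=\sqrt{(1-q)/q}$. Then $V^{\rm det}=q\,\mathsf S(\kappa)$, attained by $X_t=xe^{-t/\tau_\kappa}$, and*

$$
\Upsilon(q)=R(q)^{1/3}-1 .
$$

*Thus $\Upsilon$ depends only on $q$ and is strictly decreasing, with $\Upsilon(0+)=2^{1/3}-1$ and $\Upsilon(1-)=0$.*

This compares worst-case guarantees, and the unfavorable models depend on $q$ and on the order. In a fixed, known jump model, the gain may behave differently.

### 5.2. Known Unconditional Variance

Let $\mathcal D$ be a set of compactly supported laws on $[0,\infty)$, each with mean one. Consider the risk measure

$$
\rho[C]=\sup\{\mathbb E[C\xi]:\ \operatorname{Law}(\xi)\in\mathcal D\}.
$$

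Let $\kappa^2$ be the supremum of the variances of these laws. Examples include spectral risk measures with bounded spectrum, and in particular $\operatorname{CVaR}_q$, for which $\kappa^2=(1-q)/q$.

**Theorem 3 (Static trading is minimax).** *Assume $0<\kappa<\infty$. The schedule $X_t=xe^{-t/\tau_\kappa}$ satisfies $\rho[C_\infty]\le\mathsf S(\kappa)$ in every $M\in\mathcal U$. For each $\varepsilon>0$, there is a continuous $M\in\mathcal U$ in which every admissible policy satisfies $\rho[C_\infty]\ge\mathsf S(\kappa)-\varepsilon$. In particular, $V^{\mathcal U}=V^{\rm det}$.*

In the proof, the adversary makes the conditional variance over each short period proportional to the current scenario weight. The ratio $\Lambda_t/Q_t$ is then nearly deterministic, so observing the price is of almost no use.

## 6. Numerical Illustration

The table shows the gain from adaptivity in three settings. The first row is computed from the theoretical values in Table 1 of MMM. The second is computed from (5) and the Taylor series $G(z)=1+\frac32z+\frac9{40}z^2-\frac9{80}z^3+\cdots$. No proof relies on these figures.

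| Knowledge of the price | $q=0.1$ | $0.2$ | $0.5$ | $0.8$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|---|
| Brownian | 4.6% | 5.7% | 9.1% | 15.3% | 20.4% | 39% |
| Conditional variance only | 16.9% | 13.7% | 7.7% | 3.1% | 1.6% | 0.2% |
| Unconditional variance only | 0 | 0 | 0 | 0 | 0 | 0 |

---

**Organization of appendix.** Appendix A proves the results of §3. Appendix B solves the nonlocal equation. Appendix C proves Theorem 1, and Appendix D proves Theorems 2 and 3.

## A. Proofs for §3

**Proof of Proposition 1.** By conditioning and the Itô isometry,

$$
\mathbb E[C_\infty Q_\infty]=\mathbb E\int_0^\infty\frac\eta2Q_t\pi_t^2\,dt+\mathbb E\int_0^\infty X_t\,dA_t .
$$

We may assume $\mathbb E\int\Lambda^2/Q\,dt<\infty$. The inequality

$$
|\pi|\Lambda\le\frac\eta2Q\pi^2+\frac{\Lambda^2}{2\eta Q}
$$

then shows that $\mathbb E\int|\pi_t|(A_\infty-A_t)\,dt<\infty$. Fubini's theorem gives

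$$
\mathbb E\int X\,dA=x\,\mathbb E\Lambda_0-\mathbb E\int\pi\Lambda\,dt.
$$

Applying the same inequality to the last term proves the claim. ∎

**Proof of Lemma 1.** The flow moves away from the fixed point of $T$, and jumps preserve $|\delta|$. Hence $|\delta(q)|\le|\delta(\widetilde Q)|\le1$. The velocity and jump rate are therefore bounded, and the flow is obtained by separation of variables. Before $\Theta$, the generator is

$$
\mathcal Jh(y)=\frac{h(T(y))-h(y)-h'(y)\delta(y)}{\delta(y)^2}.
$$

It sends $y$ to $0$ and $y^2$ to $1$. This gives the martingale property, the bracket, and $\mathbb E\Theta\le1$. Since the rate is bounded, there are finitely many jumps. Since $T$ preserves $(0,1)$, no jump lands on the boundary. ∎

## B. Solution of the Nonlocal Equation

With $L=\log G$, equation (4) reads $zL''+4L'=6e^{-L}$, or

$$
L'(z)=6\int_0^1y^3e^{-L(zy)}\,dy,\qquad L(0)=0 .
$$

The map $L\mapsto e^{-L}$ is Lipschitz on $[0,\infty)$. Picard iteration therefore gives a unique global solution, and differentiating the equation shows that it is smooth. At zero, $G'=3/2$ and $G''=9/20$.

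Write $p=z/G$ and $v=G'$. All decimals in this appendix are exact.

**Lemma 2.** *The function $p$ reaches $1/4$ at a first point $z_*$. On $[0,z_*]$ we have $p'>0$ and*

$$
1.5+0.45p\le v\le1.5+0.6p,\qquad 1/G\le1-1.5p-0.225p^2 .
$$

*Proof.* From $(z^4v)'=6z^3+z^4v^2/G$ we get $v\ge3/2$, so $G$ is increasing. Inserting these two facts into the same identity gives $v\ge1.5+0.45p$. A further integration gives $G\ge1+1.5z+0.225z^2/G$, which is the last inequality.

For the upper bound, note that

$$
zv'=6-4v+pv^2,\qquad zp'=p(1-pv).
$$

The function $e=v-1.5-0.6p$ has $e(0)=0$ and $e'(0)<0$. Suppose it has a first positive zero while $p\le1/4$. At that point $v\le1.65$, so

$$
ze'=p\,(v^2+0.6pv-3)\le-0.03p<0,
$$

a contradiction. Thus $v\le1.65$ as long as $p\le1/4$. On that range $p'>0$ and $G\le1+1.65z$, so $p$ reaches $1/4$. ∎

**Proof of Proposition 2.** Write $b=1-a$, so that $p=ab$.

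*Proof of claim 1.* By Lemma 2, $z$ is a smooth function of $a$, and

$$
\frac{d}{da}\big(a\sqrt G\big)=\sqrt G\,\frac{1-av/2}{1-pv}>0 .
$$

The remaining assertions follow from (5).

*Proof of claim 2.* For $z\in(0,z_*]$, put

$$
k=(pv/2)^{1/3},\qquad D=\frac1{2k^2G}.
$$

Then $\psi=kaG$ and $D=q/(2\psi^2)$. Since $2k^3=zL'$ and $(zL')'=3(2-v)/G$, we have

$$
k=zvD,\qquad k'=(2-v)D>0. \tag{6}
$$

In particular, $D'<0$.

The two points with parameter $z$ are $a^2G$ and $b^2G$. They are the roots of $\omega_z(y)=(y+z)^2-Gy$. Define the parabola

$$
P_z(y)=k\,(y+z)-D\,\omega_z(y).
$$

It agrees with $\psi$ at both roots, because $a^2G+z=aG$ and $b^2G+z=bG$. By (6),

$$
\partial_zP_z(y)=k'(y+z)+k-D\big(2(y+z)-vy\big)-D'\omega_z(y)=-D'\omega_z(y).
$$

By claim 1, the interval between the roots shrinks strictly as $z$ increases. Fix $y\in(0,1)$, and let $z_y$ be its parameter. Then $\omega_z(y)<0$ for $z<z_y$, and $\omega_z(y)>0$ for $z>z_y$. Therefore

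$$
P_z(y)\ge P_{z_y}(y)=\psi(y)\qquad\text{for all }z\in(0,z_*].
$$

This extends to $y\in\{0,1\}$ by continuity. So $P_z$ lies above $\psi$, touches it at $q$ and $T(q)$, and has leading coefficient $-D$. This proves the inequality, and also (3) for $q\ne q_*$. Letting $q\to q_*$ in the equality case gives $\psi''(q_*)=-2D(z_*)$, which is (3) at $q_*$.

*Proof of claim 3.* Tangency gives $\psi'(q)=k-DG(a-b)$. Hence

$$
B=b+\frac{a-b}{bv},\qquad R=\frac{3(1-q)}{bGv}. \tag{7}
$$

At both endpoints, $G\to1$ and $v\to3/2$. As $b\to0$, we also have $1-q=1-a^2G\sim b/2$. The four limits follow.

*Proof of claim 4.* Since $q(\log R)'=3B-1/(1-q)$, we must show that $3(1-q)B<1$. We bound the two positive factors $(1-q)/b$ and $3bB$, using (7) and Lemma 2.

If $0<a\le1/2$, then

$$
\frac{1-q}b\le\frac{1-a/2}{1-1.5p},
$$

$$
3bB\le3b^2-2(b-a)(1-0.4p)=1-1.2a+0.6a^2+1.6a^3 .
$$

In the product of these bounds, the denominator exceeds the numerator by

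$$
0.2a+0.3a^2-1.3a^3+0.8a^4\ \ge\ a(0.2-0.35a)>0 .
$$

If $0<b\le1/2$, then

$$
\frac{1-q}b\le\frac{1+b-0.45a^2b}{2(1-1.5p-0.225p^2)},\qquad 3bB\le\frac{2(1-2b+1.5b^2+0.45b^2p)}{1+0.3p}.
$$

After the factors of $2$ cancel, the numerator of the product is

$$
1-1.45b+1.3b^2-0.975b^3+2.0475b^4-0.5175b^5-0.6075b^6+0.2025b^7 .
$$

Since $p\le1/4$, the denominator is at least

$$
1-1.2p-0.7p^2=1-1.2b+0.5b^2+1.4b^3-0.7b^4 .
$$

It therefore exceeds the numerator by at least

$$
0.25b-0.8b^2+2.375b^3-2.75b^4\ \ge\ b\,(0.25-0.8b+b^2)>0 .\qquad∎
$$

## C. Proof of Theorem 1

Define $g(x,q)=\sigma K^{-1}x^{-1/3}\psi(q)^2/q$. Since $K^3=9\sigma^2\eta/16$,

$$
fV^\star_x=\eta qf^2=\sigma xg . \tag{8}
$$

Proposition 2(2) becomes

$$
V^\star(x,y)\le V^\star(x,q)+V^\star_q(x,q)(y-q)-\frac{\sigma x}{2g(x,q)}(y-q)^2, \tag{9}
$$

with equality at $y=T(q)$.

### C.1. Proof of part (a)

*The rule is well defined.* Put $Z=c_0+C$. Integration by parts shows that $\widehat Z=Z+\sigma XM$ satisfies

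$$
\dot X=-\pi,\qquad \frac{d\widehat Z}{dt}=\frac\eta2\pi^2-\sigma\pi M_t,\qquad \pi=F(X,\widehat Z-\sigma XM_t).
$$

For each càdlàg path, this is an ordinary differential equation that is locally Lipschitz on $\{X>0\}$. Its maximal solution is unique and is a nonanticipating measurable function of the path.

Since $X$ decreases, $|\int_0^tX\,dM|\le x\sup_{s\le t}|M_s|$. So $Z$ is bounded below on bounded time intervals. As $F$ decreases in $c$, the rate stays bounded on such intervals while $X$ is bounded away from zero. The solution therefore exists until $X$ reaches zero, or for all time.

*A supermartingale.* Define

$$
u(x,c)=\max_{y\in[0,1]}\{cy+V^\star(x,y)\}\ \ge\ c^+ .
$$

The maximizer is $Y=Y(x,c)$. Hence $u$ is smooth, $u_c=Y$, and $u_x=V^\star_x(x,Y)$. Inserting (9) into the definition of $u(x,c+h)$ and maximizing over all real $y$ gives

$$
u(x,c+h)\le u(x,c)+Yh+\frac{g(x,Y)}{2\sigma x}h^2\qquad(h\in\mathbb R).
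$$

This bounds both the jump terms and the second derivative term in Itô's formula.

Let $U_t=u(X_t,Z_t)$, $Y_t=Y(X_t,Z_t)$, and $\tau_n=n\wedge\inf\{t:X_t\le x/n\}$. By (8), the first-order drift is

$$
-u_x\pi+\frac\eta2Y\pi^2=-\frac12\sigma Xg(X,Y).
$$

Thus, on $[0,\tau_n]$,

$$
dU_t\le-\sigma X_tY_{t-}\,dM_t+\tfrac12\sigma X_t\,g(X_t,Y_{t-})\,(d[M]_t-dt).
$$

Because $M\in\mathcal N$, the right side is the differential of a local martingale. Since $U\ge0$, the stopped process $U_{t\wedge\tau_n}$ is a supermartingale.

*Admissibility.* We have $u=V^\star B$, evaluated at $(x,Y)$. Hence $(x/F)^2/u$ is a constant multiple of $R(Y)/((1-Y)B(Y))$. By Proposition 2(3), it is bounded by some constant $K_1^2$. It follows that

$$
\int_0^{\tau_n}X_t^2\,dt\le K_1\sup_{t\le\tau_n}\sqrt{U_t}\int_0^{\tau_n}X_t\pi_t\,dt\le\frac{K_1x^2}2\sup_{t\le\tau_n}\sqrt{U_t}.
$$

The maximal inequality $\mathbb P(\sup U\ge\lambda)\le U_0/\lambda$ gives $\mathbb E\sup\sqrt U\le2\sqrt{U_0}$. Letting $n\to\infty$ proves the second condition in (1).

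Let $\bar V=\max_yV^\star(x,y)$. By Doob's inequality,

$$
H=\bar V+|c_0|+\sigma\sup_t\Big|\int_0^tX\,dM\Big|
$$

is square integrable. Put $I_t=\int_0^{t\wedge\tau_n}\frac\eta2\pi_s^2ds$. Since $Z\le U\le Z^++\bar V$,

$$
\mathbb E[I_\infty-I_t\mid\mathcal F_t]=\mathbb E[Z_{\tau_n}-Z_{t\wedge\tau_n}\mid\mathcal F_t]\le U_{t\wedge\tau_n}-Z_{t\wedge\tau_n}\le H .
$$

We now use the standard Garsia–Neveu argument. For $J=I\wedge m$,

$$
\mathbb EJ_\infty^2=2\,\mathbb E\int_0^\infty\mathbb E[J_\infty-J_t\mid\mathcal F_t]\,dJ_t\le2\,\mathbb E[HJ_\infty].
$$

So $\mathbb EJ_\infty^2\le4\,\mathbb EH^2$. Letting $m,n\to\infty$ proves the first condition in (1).

*The guarantee.* Almost surely, $Z_{\tau_n}\to c_0+C_\infty$. Fatou's lemma gives

$$
\mathbb E(c_0+C_\infty)^+\le u(x,c_0)=c_0q+V^\star(x,q).
$$

As in Rockafellar and Uryasev (2002), any $Q\in[0,1]$ with mean $q$ then satisfies

$$
\mathbb E[C_\infty Q]\le\mathbb E(c_0+C_\infty)^+-c_0q\le V^\star(x,q).\qquad∎
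$$

### C.2. Proof of part (b)

Let $q\ne q_*$. Take $\widetilde Q$ from Lemma 1, with $T$ given by (5). On $[0,\Theta)$, solve

$$
\frac{d\widetilde X}{d\theta}=-\frac f{g^2}(\widetilde X,\widetilde Q),\qquad\widetilde X_0=x .
$$

The equation is linear in $\widetilde X$, so $0<\widetilde X\le x$. The pair $(\widetilde X,\widetilde Q)$ has generator $\mathcal A=-(f/g^2)\partial_x+\mathcal J$. By (8), equality in (9), and $V^\star_x=4V^\star/(3x)$,

$$
\mathcal AV^\star=-\frac{3\sigma x}{2g},\qquad \mathcal AV^\star_x=\frac4{3x}\mathcal AV^\star+\frac{fV^\star_x}{xg^2}=-\frac\sigma g .
$$

Apply Dynkin's formula up to the exit time of $\widetilde Q$ from $(1/n,T(1/n))$, and let $n\to\infty$. Along the process, $V^\star$ and $V^\star_x$ are bounded and tend to zero at $\Theta$. Bounded and monotone convergence give

$$
V^\star(x,q)=\frac32\,\mathbb E\int_0^\Theta\frac{\sigma\widetilde X}g\,d\theta,\qquad
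V^\star_x(\widetilde X_\theta,\widetilde Q_\theta)=\mathbb E\Big[\int_\theta^\Theta\frac\sigma g\,d\theta'\ \Big|\ \widetilde{\mathcal F}_\theta\Big]. \tag{10}
$$

The second identity holds at every stopping time $\theta\le\Theta$, with both sides zero at $\Theta$.

Now change time. Let $\theta(t)$ be the inverse of $\theta\mapsto\int_0^\theta g^{-2}d\theta'$, and set it equal to $\Theta$ once this clock is exhausted. Put

$$
Q_t=\widetilde Q_{\theta(t)},\qquad \bar X_t=\widetilde X_{\theta(t)}.
$$

Let $\gamma_t=g(\bar X_t,Q_{t-})$ while $Q_{t-}\in(0,1)$, and $\gamma_t=0$ afterwards. In the time-changed filtration, $Q$ is a martingale with $\langle Q\rangle_t=\theta(t)=\int_0^t\gamma_s^2ds$. Define $M^\star$ by (2).

By (10), the process in Proposition 1 is $\Lambda_t=V^\star_x(\bar X_t,Q_t)$. Therefore $x\Lambda_0=\frac43V^\star(x,q)$. By (8) and (10),

$$
\mathbb E\int_0^\infty\frac{\Lambda_t^2}{2\eta Q_t}\,dt=\frac12\,\mathbb E\int_0^\infty\sigma\bar X_t\gamma_t\,dt=\frac13V^\star(x,q).
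$$

Proposition 1 gives $\mathbb E[C_\infty Q_\infty]\ge V^\star(x,q)$ for every admissible policy. Since $Q_\infty\in[0,1]$ has mean $q$, the claim follows.

For $q=q_*$, rescaling the weight shows that

$$
\operatorname{S-CVaR}_q[C]\ge\frac q{q'}\operatorname{S-CVaR}_{q'}[C]\qquad(q'>q). \tag{11}
$$

Use the model constructed for $q'$, and let $q'\downarrow q_*$. ∎

## D. Proofs for §5

**Proof of Theorem 2.** Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. In every $M\in\mathcal U$, the cost of a deterministic schedule has mean $\frac\eta2\|\pi\|^2$ and standard deviation $\sigma\|X\|$. A density bounded by $1/q$ has variance at most $\kappa^2=(1-q)/q$. The Cauchy–Schwarz inequality gives the known bound

$$
\operatorname{CVaR}_q[C_\infty]\le\frac\eta2\|\pi\|^2+\kappa\sigma\|X\| . \tag{12}
$$

We show that (12) is sharp within $\mathcal N$. For $q\ne1/2$, take $\widetilde Q$ from Lemma 1 with $T(y)=1-y$. Then $(\widetilde Q-\frac12)^2$ grows at unit speed, so $\Theta=q(1-q)$. Put

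$$
\gamma_t=\sqrt{q(1-q)}\,\frac{X_t}{\|X\|}.
$$

Let $Q$ be $\widetilde Q$ run on the clock $\int_0^t\gamma_s^2ds$, and define $M$ by (2). Then

$$
\mathbb E[C_\infty Q_\infty]=q\,\frac\eta2\|\pi\|^2+\sigma\int_0^\infty X_t\gamma_t\,dt,
$$

which is $q$ times the right side of (12). The case $q=1/2$ follows from (11).

Next, $x^2/2=\int X\pi\,dt\le\|X\|\|\pi\|$, with equality for exponential schedules. The minimum of the right side of (12) is therefore

$$
\min_{s>0}\Big\{\frac{\eta x^4}{8s^2}+\kappa\sigma s\Big\}=\mathsf S(\kappa),
$$

attained with time constant $\tau_\kappa$. Finally, $q\,\mathsf S(\kappa)=Kx^{4/3}\big(\tfrac32q^2(1-q)\big)^{1/3}$. Theorem 1 and Proposition 2 complete the proof. ∎

**Proof of Theorem 3.** The argument for (12) applies to $\rho$ and gives the upper bound. Since $\mathsf S$ is continuous, it suffices to prove the lower bound for a single law in $\mathcal D$. Let its variance be $\kappa^2>0$, and write $\tau=\tau_\kappa$.

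*A grid.* Fix $h>0$. For $j\ge0$, put $h_j=h/(j+1)$ and $t_j=\sum_{i<j}h_i$, so that $t_j\to\infty$. Let

$$
\bar\gamma(t)=\kappa\sqrt{2/\tau}\,e^{-t/\tau},\qquad\gamma_j=\bar\gamma(t_{j+1}),\qquad r_j=\kappa^2-\sum_{i<j}\gamma_i^2h_i .
$$

Since $\int\bar\gamma^2dt=\kappa^2$, the numbers $r_j$ are positive and decreasing. Let $\gamma(t)=\gamma_j$ on $[t_j,t_{j+1})$.

*The weight process.* Realize the law as a function $\xi$ of a Brownian motion at time one, with $0\le\xi\le\bar\xi$ for a constant $\bar\xi$. In the Brownian filtration $(\mathcal G_s)_{s\le1}$, the processes

$$
N_s=\mathbb E[\xi\mid\mathcal G_s],\qquad\Sigma_s=\operatorname{Var}(\xi\mid\mathcal G_s)
$$

are continuous, and $\Sigma_1=0$. Put $\zeta_j=\inf\{s:\Sigma_s\le r_jN_s\}$. Then $0=\zeta_0\le\zeta_1\le\dots\le1$ and $\Sigma_{\zeta_j}=r_jN_{\zeta_j}$. Since $\Sigma+N^2$ is a martingale,

$$
\mathbb E\big[N_{\zeta_{j+1}}^2-N_{\zeta_j}^2\mid\mathcal G_{\zeta_j}\big]=(r_j-r_{j+1})N_{\zeta_j}=\gamma_j^2h_jN_{\zeta_j}. \tag{13}
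$$

For $t\in[t_j,t_{j+1})$, let $s(t)=(\zeta_j+e(t))\wedge\zeta_{j+1}$, where $e(t)$ is the largest number in $[0,1]$ for which

$$
\mathbb EN_{s(t)}^2-\mathbb EN_{\zeta_j}^2=\gamma_j^2(t-t_j).
$$

This number exists by continuity and (13). The stopping times $s(t)$ are nondecreasing and right-continuous in $t$.

Set $\mathcal F_t=\mathcal G_{s(t)}$ and $Q_t=N_{s(t)}$. The time change can jump only at countably many deterministic times, and $\mathbb EQ_t^2$ is continuous. Hence $Q$ is a continuous martingale, with $Q_{t_j}=N_{\zeta_j}$. The price

$$
M_t=-\int_0^t\frac{dQ_s}{\gamma(s)}
$$

is continuous and satisfies $\mathbb EM_t^2=t$.

*The bound.* In Proposition 1 we now have $dA=\sigma\,d\langle Q\rangle/\gamma$. For $t\in[t_j,t_{j+1})$, equation (13) gives

$$
\Lambda_t=\lambda_jQ_t+\epsilon_t,\qquad\lambda_j=\sigma\sum_{i>j}\gamma_ih_i,\qquad\epsilon_t=\frac\sigma{\gamma_j}\,\mathbb E[Q_{t_{j+1}}^2-Q_t^2\mid\mathcal F_t].
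$$

Here $0\le\epsilon_t\le\sigma\bar\xi Q_t/\gamma_j$ and $\mathbb E\epsilon_t\le\sigma\gamma_jh_j$. Since $\mathbb EQ_t=1$,

$$
\mathbb E\frac{\Lambda_t^2}{Q_t}\le\lambda_j^2+2\lambda_j\mathbb E\epsilon_t+\sigma^2\bar\xi h_j\le(\mathbb E\Lambda_t)^2+\sigma^2\bar\xi h_j .
$$

Moreover, $\mathbb E\Lambda_t=\sigma\int_t^\infty\gamma(s)\,ds\le\sigma\kappa\sqrt{2\tau}\,e^{-t/\tau}$.

Because $Q_\infty=\mathbb E[\xi\mid\mathcal F_\infty]$, Proposition 1 shows that every admissible policy satisfies

$$
\rho[C_\infty]\ge\mathbb E[C_\infty Q_\infty]\ge x\sigma\sum_j\gamma_jh_j-\frac{\sigma^2\kappa^2\tau^2}{2\eta}-\frac{\sigma^2\bar\xi}{2\eta}\sum_jh_j^2 .
$$

As $h\to0$, the first sum tends to $\kappa\sqrt{2\tau}$ and the second tends to zero. The right side thus tends to

$$
x\sigma\kappa\sqrt{2\tau}-\frac{\sigma^2\kappa^2\tau^2}{2\eta}=\mathsf S(\kappa).\qquad∎
$$
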